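\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\transp}{^\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sg}{\bar\sigma}

\begin{document}

\title{Accelerated Decentralized Learning with Multiscale Approximate Finite-Time Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking can be run with a periodic sequence of combination matrices whose product approximates exact averaging. Existing guarantees for such approximate finite-time consensus (FTC) sequences need nonexpansive matrices, and for a general sequence of length $\tau$ the step size must be of order $1/\tau^2$. We bound the error of the Aug-DGM algorithm for signed and expansive matrices, for every approximation error below one, and without bounded heterogeneity. We then construct, on every connected undirected graph, a sequence for which the step size can be of order $1/\tau$ up to logarithms. Its length is $O(\sqrt\chi)$, where $\chi$ is the inverse spectral gap. The unmodified recursion therefore converges at a rate governed by $\sqrt\chi$ instead of $\chi$, for smooth local costs with a strongly convex average, without momentum, extra memory or inner loops. On a path of $K$ agents it needs $\widetilde O(K)$ iterations per digit of accuracy, while static weights need $\Omega(K^2)$.
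\end{abstract}

\section{Introduction and Related Work}
A group of $K$ agents, linked by a connected undirected graph, seeks
\begin{align}
w^o=\arg\min_{w\in\mathbb{R}^M}J(w),\qquad J(w)=\frac1K\sum_{k=1}^KJ_k(w).
\end{align}
Agent $k$ sees only noisy gradients of $J_k$, and the noise variances have average $\sg^2$. The local costs are $\delta$-smooth, $J$ is $\nu$-strongly convex, and $\kappa=\delta/\nu$.

The agents communicate through combination matrices supported on the graph. Let $L$ be a symmetric weighted Laplacian with null space $\mathrm{span}(\one)$ and all other eigenvalues in $[1/\chi,1]$. With the static matrix $I-L$, the rate of gradient tracking is limited by the spectral gap; see \cite{koloskova,spectral} and Section~\ref{sec:disc}. One hopes to do better by cycling through matrices $A_1,\dots,A_\tau$ for which
\begin{align}
\epsilon_\tau=\Big\|A_\tau\cdots A_1-\tfrac1K\one\one\transp\Big\|
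\end{align}
is zero or small. These are called exact and approximate FTC sequences. Exact sequences were used for stochastic gradient descent in \cite{ying} and for gradient tracking in \cite{nguyen}.

Fainman and Vlaski \cite{source} studied the Aug-DGM algorithm \cite{augdgm} with approximate sequences. Their main theorem assumes primitive doubly stochastic matrices, $\epsilon_\tau<3/5$, and a uniform bound $B$ on gradient heterogeneity. For step sizes $\mu$ up to order $1/\tau$, it states a steady-state centroid error of order
\begin{align}\label{eq:source}
\frac{\mu\sg^2}{\nu}+\frac{\kappa^2\mu^2(\tau B^2+\tau^2\sg^2)}{(1-\epsilon_\tau)^2}.
\end{align}
The sequel \cite{sequel} drops $B$ for symmetric matrices with $\epsilon_\tau\le3/4$. These step-size ranges are too large for general sequences. Lemma~1 of \cite{source} equates the norm of a block triangular matrix with that of its diagonal blocks, and Section~\ref{sec:disc} gives an admissible example whose consensus error diverges for $\mu>1/(2\tau^2)$. The strongest general guarantee we know is due to Alghunaim \cite{alghunaim}. It concerns a closely related recursion with nonnegative matrices and strongly convex local costs. It allows $\mu$ of order $(1-\epsilon_\tau)^2/(\delta\sqrt\kappa\,\tau^2)$, and its $\mu^2$ term grows as $\tau^3/(1-\epsilon_\tau)^3$.

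Two questions remain. First, the usual FTC sequences for general graphs have the form $I-\eta_jL$ with large $\eta_j$ \cite{kibangou,sandryhaila}. These matrices are expansive, so none of the results above covers them. Second, on a path or a grid, a small $\epsilon_\tau$ forces $\tau^2=\Omega(\chi)$. A step size of order $1/\tau^2$ then gives no gain over static weights. Can any sequence accelerate the recursion on such graphs?

Theorem~\ref{thm:main} answers both questions. Part (a) covers signed and expansive sequences with any $\epsilon_\tau<1$. Part (b), the main contribution, gives an explicit sequence on every graph with $\tau<4\sqrt\chi$ for which $\mu$ can be as large as $\widetilde\Omega(1/(\delta\tau))$. Here a tilde hides powers of $\log\tau$. Such a sequence can also be built from any given nonexpansive one (Corollary~\ref{cor}). Table~\ref{tab} shows the resulting improvement. To our knowledge, this is the first proof that a choice of combination matrices alone gives Aug-DGM a square-root dependence on the spectral gap.

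\begin{table}[h]
\centering
\caption{Orders of the guarantees on a graph that carries a doubly stochastic sequence of length $\tau_0$ and error $\epsilon_0$}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\hline
Result & Sequence used & Largest $\mu\delta$ & Network factor of the $\mu^2$ term\\
\hline
\cite{alghunaim} & given & $(1-\epsilon_0)^2/(\sqrt\kappa\,\tau_0^2)$ & $\tau_0^3/(1-\epsilon_0)^3$\\
Theorem~\ref{thm:main}(a) & given & $(1-\epsilon_0)^2/\tau_0^2$ & $\tau_0^3/(1-\epsilon_0)^3$\\
Corollary~\ref{cor}, up to logarithms & multiscale & $\sqrt{1-\epsilon_0}/\tau_0$ & $\tau_0^2/(1-\epsilon_0)$, plus a $\mu^4$ term\\
\hline
\end{tabular}
\end{table}

Other algorithms attain $\sqrt\chi$ by running Chebyshev gossip between gradient updates \cite{scaman,kovalev,sun} or by adding state variables \cite{song}. Our sequence builds on cyclic Chebyshev steps \cite{young} in a stable order of the kind introduced by Lebedev and Finogenov \cite{lebedev}. Agarwal, Goel and Zhang \cite{agarwal} bounded the partial products of such fractal schedules, and the first step of Lemma~\ref{lem:filter} is a variant of their bounds. Similar patterns of long steps appear in \cite{silver}. What we add is a damping of the Chebyshev steps, and an analysis of the nonlinear feedback created by evaluating gradients between them.

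\section{Analysis}
Let $w_i=\mathrm{col}\{w_{k,i}\}$ stack the local models and let $h_i=\mathrm{col}\{\nabla J_k(w_{k,i})\}$. The stochastic gradients are $u_i=h_i+s_i$, where $s_i=\mathrm{col}\{s_{k,i}\}$ is the noise. We write $A_i$ also for $A_i\otimes I_M$ and set $A_{i+\tau}=A_i$. The recursion is that of \cite{source}:
\begin{subequations}\label{eq:alg}
\begin{align}
w_i&=A_i(w_{i-1}-g_{i-1}),\\
g_i&=A_i(g_{i-1}+\mu u_i-\mu u_{i-1}),
\end{align}
\end{subequations}
with deterministic $w_0$ and $g_0=\mu A_0u_0$.

For a stacked random vector $x$, let $x_c$ be the average of its blocks, $\widehat x=x-\one\otimes x_c$, and $|x|^2=\frac1K\E\|x\|^2$. A vector $v\in\mathbb{R}^M$ is identified with $\one\otimes v$, so that $|v|^2=\E\|v\|^2$. We write $A_{i:j}=A_i\cdots A_j$, with empty products equal to $I$. The letter $C$ denotes absolute constants.

\subsection{Overview}
We compare one period of \eqref{eq:alg} with a period in which the gradients stay frozen. Number the iterations of an arbitrary period $0,\dots,\tau$. For a sequence $v=(v_0,\dots,v_\tau)$ define
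\begin{align}
(\T v)_i=-\sum_{j=1}^i(i-j)A_{i:j}(v_j-v_{j-1}),\qquad
\T'v=\sum_{j=1}^\tau A_{\tau:j}(v_j-v_{j-1}).
\end{align}
Unrolling \eqref{eq:alg} gives
\begin{align}\label{eq:unroll}
w_i=A_{i:1}(w_0-ig_0)+\mu(\T u)_i,\qquad g_\tau=A_{\tau:1}g_0+\mu\T'u.
\end{align}
Let $p_i=g_i-\mu A_is_i$ be the tracker without its newest noise term. Summation by parts turns \eqref{eq:unroll} into
\begin{align}\label{eq:split}
w_i=A_{i:1}(w_0-ip_0)+z_i+r_i,\qquad p_\tau=A_{\tau:1}p_0+z'+r',
\end{align}
where $r=\mu\T h$, $r'=\mu\T'h$, and
\begin{align}\label{eq:noise}
z_i=-\mu\sum_{j=0}^{i-1}B_{i,j}s_j,\quad
B_{i,j}=(i-j)A_{i:j}-(i-j-1)A_{i:j+1},\quad
z'=\mu\sum_{j=0}^{\tau-1}(A_{\tau:j}-A_{\tau:j+1})s_j.
\end{align}
We measure the three parts of \eqref{eq:split} by $Y=|\widehat w_0|+\tau|p_0|$ and
\begin{align}
R_z=\frac1\tau\sum_{i<\tau}|z_i|+|z_\tau|+\tau|z'|,\qquad
R_r=\frac1\tau\sum_{i<\tau}|r_i|+|r_\tau|+\tau|r'|.
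\end{align}
Section~\ref{sec:seq} constructs the sequence. Section~\ref{sec:cons} bounds $R_z$ and $R_r$, and with them the consensus error. Section~\ref{sec:main} adds the centroid.

\subsection{Assumptions}
\begin{assumption}[Regularity]\label{as:reg}
The cost $J$ is $\nu$-strongly convex and each $\nabla J_k$ is $\delta$-Lipschitz.
\end{assumption}
The local costs need not be convex, and their gradients may differ by any amount.
\begin{assumption}[Gradient noise]\label{as:noise}
Given the history before $u_i$ is drawn, the vectors $s_{k,i}$ have zero mean, are pairwise uncorrelated, and have second moments at most $\sigma_k^2$. We set $\sg^2=\frac1K\sum_k\sigma_k^2$.
\end{assumption}
This history determines $w_i$ and $p_i$.
\begin{assumption}[Combination matrices]\label{as:mat}
Each $A_j$ satisfies $A_j\one=A_j\transp\one=\one$, and $\gamma\triangleq1-\epsilon_\tau>0$.
\end{assumption}
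There is no condition on signs, symmetry or the norms of individual matrices. Averaging \eqref{eq:alg} over the agents gives
\begin{align}\label{eq:cent}
g_{c,i}=\mu u_{c,i},\qquad p_{c,i}=\mu h_{c,i},\qquad w_{c,i+1}=w_{c,i}-\mu u_{c,i}.
\end{align}

\subsection{Multiscale Sequences}\label{sec:seq}
Let $\tau=2^m$ be the power of two with $2\sqrt\chi\le\tau<4\sqrt\chi$. Define
\begin{align}
\theta_0=0,\quad\theta_{2j}=\frac{\theta_j}2,\quad\theta_{2j+1}=1-\frac{\theta_j}2,\qquad
\xi_j=\sin^2\frac{\pi\theta_j}2,\qquad\beta=\frac{2m}{2m+1}.
\end{align}
The \emph{multiscale sequence} is
\begin{align}\label{eq:seq}
A_j=I-\eta_jL,\qquad \eta_j=\xi_j^{-\beta}\quad(0<j<\tau),\qquad\eta_0=\eta_\tau=0.
\end{align}
An agent needs only its own row of $L$ and the number $\chi$.

The \emph{scale} $\ell_j$ of an index $j\ge1$ is the largest power of two dividing $j$, and $\ell_0=\tau$. Since $\theta_j\in[1/2,1]$ for odd $j$, we have $1/(2\ell_j)\le\theta_j\le1/\ell_j$ for all $j\ge1$. Hence
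\begin{align}\label{eq:eta}
0\le\eta_j\le4\ell_j^2.
\end{align}
We will often use that $\ell_t\le t$ for $t\ge1$, and that $\ell_{b\pm t}=\ell_t$ for $0<t<\ell_b$. The notation $x\lesssim y$ means $x\le Cm^Cy$. Grouping positive integers $t$ by scale gives, for $d\le\tau$,
\begin{align}\label{eq:sums}
\sum_{t\le d}\ell_t\lesssim d,\qquad
\sum_{t\le\tau}\frac{\ell_t}t\lesssim1,\qquad
\sum_{t<\tau}\frac{\ell_t^2}{t^2}\le\frac{\pi^2}{8}m\le\frac54m,\qquad
\sum_{t\le\tau}\ell_t^2\le2\tau^2.
\end{align}

A single matrix in \eqref{eq:seq} can have norm of order $\tau^2$. However, the products on either side of it are nonexpansive and suppress the large eigenvalues of $L$.

\begin{lemma}[Smoothing]\label{lem:filter}
The sequence \eqref{eq:seq} has $\epsilon_\tau\le1/2$. Let $1\le t\le\ell_b$, and let $\Phi$ be either $A_{b+t-1:b+1}$ with $0\le b<\tau$, or $A_{b-1:b-t+1}$ with $0<b\le\tau$. Then
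\begin{align}
\|\Phi\|\le1,\qquad\|L\Phi\|\lesssim t^{-2},\qquad\|L^2\Phi\|\lesssim t^{-4}.
\end{align}
\end{lemma}
\begin{IEEEproof}
On the null space of $L$ every factor equals one. Write any other eigenvalue as $\lambda=\xi^\beta$, with $\xi=\sin^2(\pi\theta/2)$ and $0<\theta\le1$. If $\lambda\ge\tau^{-2}$, then $\xi=\lambda^{1+1/(2m)}\ge\lambda/2$.

\emph{Step 1: undamped products.} For $j\ge1$ put
\[
c_j(\theta)=1-\frac{\xi}{\xi_j}=\frac{\cos\pi\theta-\cos\pi\theta_j}{1-\cos\pi\theta_j}.
\]
The double-angle formula gives $c_{2j}(\theta)c_{2j+1}(\theta)=c_j(2\theta)$, and $c_1(\theta)=\cos^2(\pi\theta/2)$. Thus, for a power of two $n$ and $q\ge1$,
\begin{align}\label{eq:blocks}
\prod_{j=qn}^{qn+n-1}c_j(\theta)=c_q(n\theta),\qquad
\prod_{j=1}^{n-1}c_j(\theta)=\frac{\sin^2(\pi n\theta/2)}{n^2\xi}.
\end{align}
We claim that the product of the $c_j$ has modulus at most one over $[qn,qn+n)$ for odd $q$, and over $(qn,qn+n]$ for even $q$.

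For odd $q$ this holds because $\cos\pi\theta_q\le0$. For even $q$, the smallest $\xi_j$ in the block is $\xi_{qn+n}$. If $\xi\le\xi_{qn+n}$, all factors lie in $[0,1]$, so assume $\xi>\xi_{qn+n}$. When $q=0$, combine \eqref{eq:blocks} with $|c_n|\le\xi/\xi_n\le n^2\xi$. When $q>0$, put $\varphi=\pi\theta_q/2\le\pi/4$ and $\varphi'=\pi\theta_{q+1}/2=\pi/2-\varphi$. The modulus of the product is
\[
|c_q(n\theta)|\,\frac{\xi/\xi_{qn+n}-1}{\xi/\xi_{qn}-1}
\le\cot^2\varphi\,\frac{\xi_{qn}}{\xi_{qn+n}}
=\frac{\sin^2\varphi'}{\sin^2\varphi}\cdot\frac{\sin^2(\varphi/n)}{\sin^2(\varphi'/n)}\le1.
\]
The last step holds because $\sin y/\sin(y/n)=\prod_{k=1}^{\log_2n}2\cos(y/2^k)$ is nonincreasing on $(0,\pi/2]$.

The binary expansion of $t-1$ splits the index set of $\Phi$ into blocks of one of these two kinds. So $|\prod_jc_j(\theta)|\le1$ over that set.

\emph{Step 2: damping.} The eigenvalue of $A_j$ is $1-y^\beta$ with $y=\xi/\xi_j$. We have $|1-y^\beta|\le|1-y|$ for $y\le1$, and $|1-y^\beta|\le\beta|1-y|$ for $y\ge1$. Together with \eqref{eq:blocks}, this gives $\epsilon_\tau\le2\chi/\tau^2\le1/2$.

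It also bounds the modulus of the eigenvalue of $\Phi$ by $\beta^N\le1$, where $N$ counts the indices of $\Phi$ with $\theta_j\le\theta$. Let $n$ be the power of two in $[1/\theta,2/\theta)$. Every multiple of $n$ is counted, so $N\ge\lfloor(t-1)/n\rfloor\ge t\theta/2-1$. Therefore $\beta^N\le\frac32e^{-t\theta/(6m)}$. Since $\lambda\le\max(t^{-2},5\theta^2)$, we obtain $\lambda^k\beta^N\le C(m/t)^{2k}$ for $k=1,2$.
\end{IEEEproof}

\subsection{Consensus Error}\label{sec:cons}
Lemmas~\ref{lem:weights}--\ref{lem:gain} concern the sequence \eqref{eq:seq}. A long step amplifies recent changes in the gradients, which produces a large but brief error. To control this effect, we measure how much a sequence varies just before time $b$:
\begin{align}\label{eq:V}
V_b(v)=\frac{|v_b-v_{b-1}|}{\ell_b}+\sum_{t=1}^{\ell_b}\frac{\ell_t}{t^2}\,|v_{b-t}-v_{b-1}|,\qquad 1\le b\le\tau.
\end{align}
We combine these quantities with weights that allow large variation just after a long step:
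\begin{align}\label{eq:F}
\N(v)=\max_{1\le b\le\tau}\frac{V_b(v)}{F_b},\qquad
F_i=\frac1{i^2}+\frac1{20m}\sum_{0<b<i}\frac{\ell_b^2F_b}{(i-b)^2}.
\end{align}
The seminorm $\N$ involves only differences between two times. Assumption~\ref{as:reg} therefore gives
\begin{align}\label{eq:lip}
\N(h)\le\delta\N(w).
\end{align}
We first show that the weights are small again at the end of the period.

\begin{lemma}[Weights]\label{lem:weights}
We have $F_\tau\le2/\tau^2$ and $\sum_{0<b<\tau}\ell_b^2F_b\le20m$.
\end{lemma}
\begin{IEEEproof}
Give a chain of indices $a=j_0<\dots<j_{n+1}=c$ the weight
\[
\prod_{k=1}^n\frac{\ell_{j_k}^2}{20m}\prod_{k=0}^n\frac1{(j_{k+1}-j_k)^2}.
\]
Let $Z(a,c)$ be the total weight of the chains whose interior points have scale at most $\min(\ell_a,\ell_c)$. Expanding \eqref{eq:F} gives $F_\tau=Z(0,\tau)$. We prove $Z(a,c)\le2/(c-a)^2$ by induction on $c-a$. Splitting a chain at an interior point of largest scale gives
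\[
Z(a,c)\le\frac1{(c-a)^2}+\frac1{20m}\sum_b\ell_b^2Z(a,b)Z(b,c),
\]
where $a<b<c$ and $\ell_b\le\min(\ell_a,\ell_c)$. Such an $\ell_b$ divides $b-a$ and $c-b$. Since $(c-a)^2\le2(b-a)^2+2(c-b)^2$, the induction hypothesis and \eqref{eq:sums} bound the sum by
\[
\frac8{(c-a)^2}\sum_b\left(\frac{\ell_{b-a}^2}{(b-a)^2}+\frac{\ell_{c-b}^2}{(c-b)^2}\right)\le\frac{20m}{(c-a)^2}.
\]
This closes the induction. The second claim follows from \eqref{eq:F} at $i=\tau$.
\end{IEEEproof}

For $0\le b<\tau$, the \emph{pulse at $b$} with data $(x,y)$ is the sequence
\begin{align}
\psi_{b+n}=A_{b+n:b+1}(x-nA_by),\qquad0\le n<\ell_b,
\end{align}
extended by zero to all other times. Its \emph{size} is $E=|x|+\ell_b|y|$. Clearly $V_i(\psi)=0$ for $i<b$, and $V_b(\psi)\le E/\ell_b$ if $b>0$.

\begin{lemma}[Pulses]\label{lem:pulse}
A pulse at $b$ satisfies $\sum_j|\psi_j|\lesssim\ell_bE$, and $V_i(\psi)\lesssim\ell_bE/(i-b)^2$ for $b<i\le\tau$.
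\end{lemma}
\begin{IEEEproof}
Write $\ell=\ell_b$. For $1\le n<\ell$,
\[
\psi_{b+n}-\psi_{b+n-1}=-A_{b+n-1:b+1}\big[\eta_{b+n}L(x-nA_by)+A_by\big].
\]
Expand $A_b=I-\eta_bL$ and apply Lemma~\ref{lem:filter} and \eqref{eq:eta}. This gives $|\psi_b|\le E$ and
\begin{align}\label{eq:pulse}
|\psi_{b+n}|\lesssim\frac{\ell E}{n},\qquad
|\psi_{b+n}-\psi_{b+n-1}|\lesssim\frac{\ell_n^2}{n^2}\cdot\frac{\ell E}n+\frac{\ell E}{n^2}\lesssim\frac{\ell_n\ell E}{n^2}.
\end{align}
By \eqref{eq:sums}, $\sum_j\ell_j|\psi_j|\lesssim\ell E$, which implies the first claim.

Put $d=i-b$. In every case $|\psi_{i-1}|\lesssim\ell E/d$. Since $\ell_t\le\ell_{i-t}$ for $t\le\ell_i$, the terms of $V_i(\psi)$ with $t>d/2$ add up to at most
\[
\frac4{d^2}\sum_j\ell_j|\psi_j|+\frac2d|\psi_{i-1}|\sum_{t\le\tau}\frac{\ell_t}t\lesssim\frac{\ell E}{d^2}.
\]
It remains to bound the first term of \eqref{eq:V} and the terms with $t\le d/2$.

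Suppose $d\le\ell$. If $d<\ell$, then $\ell_i=\ell_d$. If $d=\ell$, then $\psi_i=0$ and $\ell_i\ge d$. In both cases the first term is $\lesssim\ell E/d^2$. For $t\le\min(d/2,\ell_i)$, adding the increments in \eqref{eq:pulse} gives
\[
|\psi_{i-t}-\psi_{i-1}|\lesssim\frac{\ell E}{d^2}\sum_{0<t'<t}\ell_{t'}\lesssim\frac{\ell E}{d^2}\,t.
\]
By \eqref{eq:sums}, these terms also contribute $\lesssim\ell E/d^2$.

Suppose $d>\ell$, so that $\psi_{i-1}=\psi_i=0$. Then $V_i(\psi)=0$ unless $i-\ell_i<b+\ell<i$. In that case $\ell_i>\ell_{b+\ell}\ge\ell$, so $\ell$ divides $d$ and $d\ge2\ell$. Only terms with $t>d-\ell\ge d/2$ can then be nonzero.
\end{IEEEproof}

The next lemma is the key estimate: in the seminorm $\N$, the gain of $\T$ is nearly linear in $\tau$.

\begin{lemma}[Gain]\label{lem:gain}
For every sequence $v$,
\begin{align}
\N(\T v)\lesssim\tau\N(v),\qquad
\frac1\tau\sum_{i<\tau}|(\T v)_i|+|(\T v)_\tau|+\tau|\T'v|\lesssim\N(v).
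\end{align}
\end{lemma}
\begin{IEEEproof}
For $1\le b\le\tau$ define, with sums over $b-\ell_b<j\le b$,
\[
x_b=-\sum_j(b-j)A_{b:j}(v_j-v_{j-1}),\qquad
y_b=\sum_jA_{b-1:j}(v_j-v_{j-1}),\qquad E_b=|x_b|+\ell_b|y_b|.
\]
The interval $(0,i]$ is the disjoint union of the intervals $(b-\ell_b,b]$ with $0<b\le i<b+\ell_b$. This is the binary decomposition used in \cite{fenwick}. Hence $\T v$ is the sum of the pulses at $0<b<\tau$ with data $(x_b,y_b)$, and of the single value $x_\tau$ at time $\tau$. Also $\T'v=y_\tau$, because $A_\tau=I$.

Fix $b$. Write $\ell=\ell_b$, $\Phi_t=A_{b-1:b-t+1}$ and $d_t=v_{b-t}-v_{b-1}$. Summation by parts gives
\begin{align*}
y_b&=d_0-\Phi_\ell d_\ell-\sum_{t=1}^{\ell-1}\eta_{b-t}L\Phi_td_t,\\
x_b&=(\ell-1)A_b\Phi_\ell d_\ell-\sum_{t=1}^{\ell-1}A_b\Phi_t(I-t\eta_{b-t}L)d_t.
\end{align*}
By Lemma~\ref{lem:filter} and \eqref{eq:eta}, $\|A_b\Phi_\ell\|\lesssim1$, and for $t<\ell$,
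\[
\|\eta_{b-t}L\Phi_t\|\lesssim\frac{\ell_t^2}{t^2}\le\ell\frac{\ell_t}{t^2},\qquad
\|A_b\Phi_t(I-t\eta_{b-t}L)\|\lesssim\frac{\ell^2}{t^2}\Big(1+\frac{\ell_t^2}t\Big)\lesssim\ell^2\frac{\ell_t}{t^2}.
\]
Comparison with \eqref{eq:V} yields $E_b\lesssim\ell_b^2V_b(v)\le\ell_b^2F_b\N(v)$. Now Lemma~\ref{lem:pulse}, the bound $\ell_b\le\tau$ and \eqref{eq:F} give
\[
V_i(\T v)\lesssim\frac{E_i}{\ell_i}+\sum_{0<b<i}\frac{\ell_bE_b}{(i-b)^2}
\lesssim\tau\N(v)\Big(F_i+\sum_{0<b<i}\frac{\ell_b^2F_b}{(i-b)^2}\Big)\lesssim\tau\N(v)F_i.
\]
This is the first claim. By Lemma~\ref{lem:pulse}, the left side of the second claim is $\lesssim\sum_{b=1}^\tau E_b$. By Lemma~\ref{lem:weights}, this sum is $\lesssim\N(v)$.
\end{IEEEproof}

We can now bound the perturbations in \eqref{eq:split}, both for general sequences and for \eqref{eq:seq}.

\begin{lemma}[One period]\label{lem:period}
Under Assumptions~\ref{as:reg}--\ref{as:mat}, if $\mu\delta\Gamma\le1$, then in every period
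\begin{align}\label{eq:period}
\max_{0\le i\le\tau}\|A_{i:1}\|\le\Lambda,\qquad R_z\le\mu\sg S,\qquad R_r\le\mu\delta\Gamma\,(Y+\mu\sg S').
\end{align}
The constants satisfy $\Lambda\ge1$, $\Gamma\ge\Lambda\tau$ and $S^2\ge\tau$, and can be chosen as follows.
\begin{itemize}
\item[(a)] For any sequence: $\Lambda=\max_{0\le j\le i\le\tau}\|A_{i:j}\|$, $\Gamma=24\Lambda^2\tau^2$, $S=6\Lambda\tau^{3/2}$, $S'=\tau^{3/2}$.
\item[(b)] For the sequence \eqref{eq:seq}: $\Lambda=1$, $\Gamma=S=Cm^C\tau$, $S'=\tau^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) We have $\|B_{i,j}\|\le2\Lambda\tau$, and noise terms at different times are orthogonal. So $|z_i|$ and $\tau|z'|$ are at most $2\Lambda\tau^{3/2}\mu\sg$. Let $W=\max_{i\le\tau}|w_i-w_0|$. Summing by parts in terms of $h_j-h_0$ shows that $|r_i|$ and $\tau|r'|$ are at most $2\mu\delta\Lambda\tau^2W\le W/2$. Then \eqref{eq:split} gives $W\le4\Lambda(Y+\tau^{3/2}\mu\sg)$, and \eqref{eq:period} follows.

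(b) Lemma~\ref{lem:filter} with $b=0$ gives $\|A_{i:1}\|\le1$.

\emph{Remainder.} Subtract the constant $w_{c,0}$ from the first term of $w_i$ in \eqref{eq:unroll}. What is left is the pulse at $0$ with data $(\widehat w_0,g_0)$, together with one value at time $\tau$. The size of the pulse and the norm of that value are at most $Y+\tau\mu\sg$. Since $F_i\ge i^{-2}$, Lemma~\ref{lem:pulse} shows that this term has seminorm $\lesssim\tau(Y+\tau\mu\sg)$. The same lower bound on $F_i$ and \eqref{eq:sums} give $\N(s)\lesssim\tau^2\sg$. By Lemma~\ref{lem:gain} and \eqref{eq:lip},
\[
\N(w)\lesssim\tau Y+\mu\tau^3\sg+\mu\delta\tau\,\N(w).
\]
All iterates have finite second moments. If the constant in $\Gamma$ is large enough, the last term can therefore be absorbed on the left. Lemma~\ref{lem:gain} then gives
\[
R_r\lesssim\mu\delta\N(w)\lesssim\mu\delta\tau(Y+\mu\tau^2\sg).
\]

\emph{Noise.} We have $B_{i,j}=A_{i:j+1}(I-d\eta_jL)$ with $d=i-j$. For $i<\tau$, let $b$ be the index of largest scale in $(j,i]$. Then $b-\ell_b\le j$ and $i<b+\ell_b$, so $d<2\ell_b$. Lemma~\ref{lem:filter} applies to both $A_{i:b+1}$ and $A_{b-1:j+1}$, and to one of them with $t\ge d/2$. All factors commute, so
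\[
\|B_{i,j}\|\lesssim\frac{\ell_b^2}{d^2}\Big(1+\frac{\ell_j^2}d\Big).
\]
Fix $b$ and $j=b-t$. The sum of this bound over $i\ge b$ is $\lesssim\ell_b^2(1/t+\ell_j^2/t^2)$. By \eqref{eq:sums}, the values $t<\ell_b$ contribute $\lesssim\ell_b^2$ in total. The value $t=\ell_b$ contributes $\lesssim\ell_j^2$, and each $j$ equals $b-\ell_b$ for at most $m$ indices $b$. Hence $\sum_{j<i<\tau}\|B_{i,j}\|\lesssim\tau^2$.

For $i=\tau$ and $t=\tau-j$, Lemma~\ref{lem:filter} with $b=\tau$ gives $\|B_{\tau,j}\|\lesssim\ell_t$ and $\|A_{\tau:j}-A_{\tau:j+1}\|\lesssim\ell_t^2/t^2$. The triangle inequality in \eqref{eq:noise}, with \eqref{eq:sums}, now gives $R_z\lesssim\mu\sg\tau$.
\end{IEEEproof}

From here on, the constants are those of either case of Lemma~\ref{lem:period}. Set $\alpha=\mu\tau$, $G_i=|\nabla J(w_{c,i})|$, and
\begin{align}
X_i^2=|\widehat w_i|^2+\frac{4\tau^2}{\gamma^2}|\widehat p_i|^2,\qquad
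Q=\mu^2\sg^2\left(\frac{S^2}{\gamma^3}+\frac{(\mu\delta\Gamma S')^2}{\gamma^4}\right).
\end{align}

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:reg}--\ref{as:mat}, suppose that
\begin{align}\label{eq:step}
0<\mu\le\frac{\gamma^2}{24\delta\Gamma}.
\end{align}
Then, for every multiple $i$ of $\tau$, the consensus error satisfies
\begin{align}\label{eq:cons}
X_{i+\tau}^2\le\Big(1-\frac\gamma4\Big)X_i^2+\frac\gamma{16}\alpha^2G_i^2+36\gamma Q.
\end{align}
\end{theorem}
\begin{IEEEproof}
Number the period $0,\dots,\tau$. Condition \eqref{eq:step} implies $\Lambda\alpha\delta\le\gamma^2/24$. By \eqref{eq:cent}, $|p_{c,0}|\le\mu(G_0+\delta|\widehat w_0|)$, so
\begin{align}\label{eq:Y}
Y\le2X_0+\alpha G_0.
\end{align}
Equation \eqref{eq:split} writes $(\widehat w_\tau,\frac{2\tau}\gamma\widehat p_\tau)$ as a sum of three parts. The first has norm at most $\epsilon_\tau(1+\gamma/2)X_0\le(1-\gamma/2)X_0$. The second has norm at most $2R_z/\gamma$ and is orthogonal to the first by Assumption~\ref{as:noise}. The third has norm at most $2R_r/\gamma$. Young's inequality with parameter $\gamma/2$ gives
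\[
X_\tau^2\le\Big(1-\frac\gamma2\Big)X_0^2+\frac{6R_z^2}{\gamma^2}+\frac{12R_r^2}{\gamma^3}.
\]
By \eqref{eq:period} and \eqref{eq:Y}, $R_r^2\le3(\mu\delta\Gamma)^2\big(4X_0^2+\alpha^2G_0^2+(\mu\sg S')^2\big)$. The claim follows because $36(\mu\delta\Gamma)^2/\gamma^3\le\gamma/16$.
\end{IEEEproof}

\subsection{Main Result}\label{sec:main}
Assume \eqref{eq:step}. By \eqref{eq:cent}, the centroid takes one inexact gradient step per period:
\begin{align}
w_{c,\tau}=w_{c,0}-\alpha\big(\nabla J(w_{c,0})+e\big)-\zeta,
\end{align}
where $e=\frac1\tau\sum_{i<\tau}h_{c,i}-\nabla J(w_{c,0})$ and $\zeta=\mu\sum_{i<\tau}s_{c,i}$. Given the start of the period, $\zeta$ has zero mean, and $|\zeta|^2\le\alpha\mu\sg^2/K$. By \eqref{eq:split}, \eqref{eq:period} and \eqref{eq:Y},
\[
|e|\le\frac\delta\tau\sum_{i<\tau}|w_i-w_{c,0}|\le\delta(\Lambda Y+R_z+R_r)\le\delta\big(4\Lambda X_0+2\Lambda\alpha G_0+\sqrt{2Q}\big).
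\]
With $H=22\Lambda^2\delta^2$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:e}
|e|^2\le H(X_0^2+\alpha^2G_0^2+Q).
\end{align}
Let $D_i=\E\|w_{c,i}-w^o\|^2$ and $\Delta_i=\E J(w_{c,i})-J(w^o)$. An exact gradient step of size $\alpha\le1/\delta$ contracts the distance to $w^o$ by $1-\alpha\nu$. Young's inequality with parameter $\alpha\nu$ gives the first bound below. Smoothness, together with $G_0|e|\le G_0^2/4+|e|^2$ and $\alpha\delta\le1/24$, gives the second:
\begin{subequations}\label{eq:desc}
\begin{align}
D_\tau&\le(1-\alpha\nu)D_0+\frac{2\alpha}\nu|e|^2+2|\zeta|^2,\\
\Delta_\tau&\le\Delta_0-\frac\alpha2G_0^2+2\alpha|e|^2+2\delta|\zeta|^2.
\end{align}
\end{subequations}
These inequalities hold in every period. Combining them with Theorem~\ref{thm:cons} bounds the error of the whole network, and hence also that of the centroid.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg}--\ref{as:mat} and \eqref{eq:step}, for every multiple $i$ of $\tau$,
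\begin{align}\label{eq:main}
\frac1K\sum_{k=1}^K\E\|w_{k,i}-w^o\|^2\le
C\kappa\Lambda\exp\Big(\!-\frac{\mu\nu i}2\Big)\Big(|w_0-w^o|^2+\frac{|h_0|^2}{\delta^2}\Big)
+\frac{8\mu\sg^2}{\nu K}+C\kappa^2\Lambda^2Q.
\end{align}
In particular:
\begin{itemize}
\item[(a)] For any sequence, with $\Lambda=\max_{0\le j\le i\le\tau}\|A_{i:j}\|$, the bound holds for
\begin{align}
\mu\le\frac{(1-\epsilon_\tau)^2}{576\,\delta\Lambda^2\tau^2},\qquad\text{with}\qquad
Q\le\frac{C\Lambda^2\mu^2\tau^3\sg^2}{(1-\epsilon_\tau)^3}.
\end{align}
\item[(b)] For the multiscale sequence \eqref{eq:seq}, which has $\tau<4\sqrt\chi$, the bound holds with $\Lambda=1$ for
\begin{align}
\mu\le\frac1{C\delta\tau(\log_2\tau)^C},\qquad\text{with}\qquad
Q\le C(\log_2\tau)^C\big(\mu^2\tau^2+\mu^4\delta^2\tau^6\big)\sg^2.
\end{align}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\omega=24H\alpha^2=528(\Lambda\alpha\delta)^2\le1$ and
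\[
U_i=D_i+\frac\omega\nu\Delta_i+\frac{32\alpha H}{\nu\gamma}X_i^2.
\]
Add \eqref{eq:cons} and \eqref{eq:desc} with these weights. The coefficient of $|e|^2$ is at most $4\alpha/\nu$. After inserting \eqref{eq:e}, the coefficient of $X_i^2$ is at most $1-\gamma/8$ times its weight in $U_i$. The coefficient of $G_i^2$ is at most
\[
\frac{6H\alpha^3}\nu-\frac{\omega\alpha}{2\nu}=-\frac{\omega\alpha}{4\nu}.
\]
Put $\rho=1-\alpha\nu/2\ge1-\gamma/8$. Since $G_i^2\ge2\nu\Delta_i$,
\[
U_{i+\tau}\le\rho\,U_i+2(1+\omega\kappa)\frac{\alpha\mu\sg^2}K+\frac{1156\,\alpha H}\nu Q.
\]
Moreover $\omega\kappa\mu\sg^2/\nu\le22\kappa^2\Lambda^2\mu^2\tau\sg^2\le22\kappa^2\Lambda^2Q$. Iterating gives
\[
D_{n\tau}\le\rho^nU_0+f,\qquad f=\frac{4\mu\sg^2}{\nu K}+C\kappa^2\Lambda^2Q.
\]
Because $\alpha^2G_i^2\le D_i$, induction in \eqref{eq:cons} then gives
\[
X_{n\tau}^2\le\rho^n(X_0^2+U_0)+f+144Q.
\]
The left side of \eqref{eq:main} is at most $D_i+X_i^2$. At the initial time, $U_0\le2\kappa D_0+30\kappa\Lambda X_0^2$, and $p_0=\mu A_0h_0$ gives $X_0^2\le|\widehat w_0|^2+|h_0|^2/\delta^2$. This proves \eqref{eq:main}. Parts (a) and (b) follow from Lemma~\ref{lem:period}, with $\gamma\ge1/2$ in case (b).
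\end{IEEEproof}

With exact gradients, part (b) gains a digit of accuracy every $\widetilde O(\kappa\sqrt\chi)$ iterations. It can be applied starting from any sequence of nonnegative doubly stochastic matrices, since these have norm one.

\begin{corollary}\label{cor}
Suppose the graph carries matrices $P_1,\dots,P_{\tau_0}$ with unit row and column sums, $\|P_j\|\le1$, and approximation error $\epsilon_0<1$. Then Theorem~\ref{thm:main}(b) applies with
\begin{align}
L=\frac1{4\tau_0}\sum_{j=1}^{\tau_0}(2I-P_j-P_j\transp),\qquad
\chi=\frac{2\tau_0^2}{1-\epsilon_0},\qquad
\tau<\frac{6\tau_0}{\sqrt{1-\epsilon_0}}.
\end{align}
\end{corollary}
\begin{IEEEproof}
The matrix $L$ is symmetric and supported on the graph, $L\one=0$, and $0\preceq L\preceq I$. Take a unit vector $x\perp\one$ and put $e_j=x\transp(I-P_j)x$. Both $\|x-P_jx\|^2$ and $\|x-P_j\transp x\|^2$ are at most $2e_j$. Telescoping gives $\|P_{\tau_0:j+1}\transp x-x\|\le\sum_{k>j}\sqrt{2e_k}$. Hence
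\[
1-\epsilon_0\le x\transp(I-P_{\tau_0:1})x=\sum_jx\transp P_{\tau_0:j+1}(I-P_j)x
\le\sum_je_j+2\sum_{j<k}\sqrt{e_je_k}\le\tau_0\sum_je_j.
\]
The right side equals $2\tau_0^2\,x\transp Lx$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
An elementary calculation shows that the gain in Theorem~\ref{thm:main}(b) comes from the choice of sequence. Take $J_k(w)=\frac12(w-c_k)^2$, exact gradients, and a constant symmetric matrix $A$. Along an eigenvector orthogonal to $\one$ with eigenvalue $a\ne0$, recursion \eqref{eq:alg} has characteristic polynomial
\begin{align}
q(z)=(z-a)^2+\mu a^2(z-1).
\end{align}
Every initial state of this mode arises from some choice of $w_0$ and the $c_k$.

\emph{Static weights are slower.} The roots satisfy $(1-z_1)(1-z_2)=(1-a)^2$. For $0<a\le1$, one of them has modulus at least $a$, whatever the step size. On a path, any matrix with unit row and column sums is symmetric, as one sees by comparing the sums of its first $k$ rows and columns. If its spectral radius is one, its entries have modulus at most one. The test vector $x_k=k-(K+1)/2$ then gives $1-\lambda_2(A)\le12/K^2$. Every such static matrix therefore needs $\Omega(K^2)$ iterations per digit, against $\widetilde O(K)$ for \eqref{eq:seq} on the same problem. In the worst case over graphs, the exponent $1/2$ of $\chi$ cannot be lowered, by the $\Omega(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ lower bound of \cite{scaman} for reaching accuracy $\varepsilon$.

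\emph{A small approximation error is not enough.} Take $K=2$ and let all $\tau$ matrices have $a=-2^{-1/\tau}$. They are positive, symmetric and doubly stochastic, and $\epsilon_\tau=1/2$. Since $(1+a)/|a|\le1/\tau$, we have $q(-1)<0$ whenever $\mu>1/(2\tau^2)$. A root then lies below $-1$, and the consensus error diverges. So the factor $\tau^2$ in part (a) is needed, and no network error bound in terms of $\tau$ and $\epsilon_\tau$ alone can give part (b).

\emph{Steady-state error.} For $\mu\delta\le\tau^{-2}$, the network term in part (b) is $\widetilde O(\kappa^2\mu^2\tau^2\sg^2)$. This is the order stated in \eqref{eq:source}, without the heterogeneity term, and it is a factor $\tau$ below part (a) up to logarithms. For larger steps the term $\mu^4\delta^2\tau^6$ dominates, so the fastest rates are most useful with exact or mini-batch gradients. We do not know whether this term can be reduced.

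\emph{Limitations.} The logarithmic factors are large and have not been optimized, so the speed-up is an asymptotic statement. The bound holds at the ends of periods, as in \cite{source}, and iterates inside a period can be much less accurate. The sequence uses all edges of $L$ in each mixing step, so it gives up the sparsity of one-peer schemes. Finally, the dependence on $\kappa$ is linear, whereas methods with momentum attain $\sqrt\kappa$ \cite{kovalev,song}.

\section{Conclusion}
Aug-DGM converges with any periodic sequence that has unit row and column sums and approximation error below one, even if the matrices are expansive. The length and the approximation error of a sequence do not by themselves determine how fast it can be run. Damped Chebyshev steps in a dyadic order allow a step size nearly proportional to $1/\tau$. On every connected undirected graph, they give the unmodified recursion a square-root dependence on the spectral gap, up to logarithmic factors.

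\end{document}
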